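# Non-Smooth Non-Convex Stochastic Optimization with Small Support Sets: The Exponent Is $d/k$

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Wang and Zhang (2024) find $(\delta,\epsilon)$-stationary points of a $G$-Lipschitz function under heavy-tailed noise, and validate them through a support set of nearby points. We ask what it costs to require a support set of only $k$ points. Subsampling handles $k\ge 4G^2/\epsilon^2$, and Carathéodory's theorem handles $k>d$. For substantially smaller $k$, we know of no published method better than exhaustive search. We show that a Metropolis walk driven by heavy-tailed stochastic gradients succeeds with high probability after $(2+G^2/(k\epsilon^2))^{\mathcal O(d/k)}$ queries, up to a polynomial factor. The key step is an isoperimetric inequality, proved by using Brouwer's theorem to make $k$ independent points cross a bottleneck simultaneously. We also prove that $2^{\Omega(d/k)}$ queries are necessary whenever $k\le G^2/(2\epsilon^2)$, even without noise. The two exponents agree up to a constant when $k$ is of order $G^2/\epsilon^2$, and up to a logarithm for smaller $k$. In particular, any fixed fraction of Carathéodory's $d+1$ points is attainable with polynomially many queries.

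## 1. Introduction

A small gradient of a non-smooth non-convex objective cannot be found with any bounded number of queries (Zhang et al., 2020). Algorithms therefore look for a $(\delta,\epsilon)$-stationary point, around which some average of gradients is small. In the definition of Cutkosky et al. (2023), this average is taken over a finite *support set*. Liu et al. (2024) put that set to work, validating each candidate by sampling from its support.

When the noise has a finite $\mathfrak p$-th moment, their support sets have about $\epsilon^{-\mathfrak p/(\mathfrak p-1)}$ points. This size measures the strength of the guarantee. A support of size one means that an actual small gradient is nearby, whereas a very large support can produce a small average through mere orthogonality. It is natural to ask how the size can be traded against computation:

*With a budget of $N$ queries, how small can the support set be made?*

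We show that, below the size provided by subsampling, the trade-off is $k\log N\approx d$. Our contributions are as follows.

- We give an algorithm that, under heavy tails and with high probability, finds a point with a support of size $k$. It uses $(2+G^2/(k\epsilon^2))^{\mathcal O(d/k)}$ queries, up to a polynomial factor. This is our main result.
- We prove a lower bound of $2^{\Omega(d/k)}$ for all randomized algorithms and all $k\le G^2/(2\epsilon^2)$.
- The two results above allow weighted supports. For the equally weighted, centered supports of Liu et al. (2024), we obtain the complexity $2^{\Theta(d/n)}$ when the size $n$ is a constant fraction, at most one half, of $G^2/\epsilon^2$.

## 2. Related Work

We review the known complexity results, and then the sources of our techniques.

### 2.1. Non-Smooth Non-Convex Optimization

Building on Goldstein (1977), Zhang et al. (2020) obtain dimension-free bounds when the support is unrestricted. Cutkosky et al. (2023) reach the optimal stochastic rate $\mathcal O(\delta^{-1}\epsilon^{-3})$. Liu et al. (2024) treat heavy tails with high probability, and Liu (2025) gives in-expectation bounds without clipping, together with lower bounds. For zero-respecting algorithms, exact gradients do not improve the rate (Kornowski, 2026a). Deterministic algorithms need exponentially many queries (Kornowski, 2026b; Ding & Yuan, 2026).

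The closest work is that of Kornowski & Shamir (2022). They prove a $2^{\Omega(d)}$ lower bound for getting near a point with a small gradient, and observe that grid search is then essentially the best strategy. This is the case $k=1$ of our problem.

### 2.2. Sparse Convex Combinations and Random Walks

Maurey's sampling argument (Pisier, 1981) approximates an average of vectors of norm at most $G$ by $k$ of them, with error $G/\sqrt k$. The ratio $d/k$ appears in a theorem of Dobbins (2015): if $k$ divides $d$, every point of a $d$-polytope is the barycenter of $k$ points in its $(d/k)$-dimensional faces. Blagojević et al. (2014) reprove it by topologically equalizing the distances of the points to a skeleton. These results inspired our simultaneous-crossing argument.

Zhang et al. (2017) bound hitting times in non-convex optimization through a restricted Cheeger constant, and note its stability under small perturbations of the objective. We follow that scheme, with the conductance methods of Lawler & Sokal (1988) and Lovász & Simonovits (1993). Our contribution to it is the lower bound on the Cheeger constant.

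## 3. Main Results

We first fix the setting, then explain the idea, and finally state the algorithm and its guarantees.

### 3.1. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,r)$ for the closed ball, and $[v]_a^b=\min\{\max\{v,a\},b\}$. Throughout, $0<\epsilon\le G$ and $1\le k\le d$.

**Assumption 3.1.** The objective $F:\mathbb R^d\to\mathbb R$ is continuously differentiable, $\|\nabla F\|\le G$, and $F(x_0)-\inf F\le\Delta$.

No modulus of continuity is assumed for $\nabla F$. Thus any arbitrarily slight mollification of a Lipschitz function is allowed.

**Assumption 3.2.** A query at $x$ uses fresh randomness and returns $\mathrm{GRAD}(x)$. It has mean $\nabla F(x)$, and $\mathbb E\|\mathrm{GRAD}(x)-\nabla F(x)\|^{\mathfrak p}\le\sigma^{\mathfrak p}$ for some $\mathfrak p\in(1,2]$.

**Definition 3.3.** A point $x$ is *$(k,\delta,\epsilon)$-stationary* if there are $y_1,\dots,y_k\in\mathbb B(x,\delta)$ and a probability vector $\lambda$ such that $\|\sum_j\lambda_j\nabla F(y_j)\|\le\epsilon$.

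**Definition 3.4.** A *uniform support of size $n$* for $x$ is a list $y_1,\dots,y_n\in\mathbb B(x,\delta)$ with $\frac1n\sum_jy_j=x$ and $\|\frac1n\sum_j\nabla F(y_j)\|\le\epsilon$.

**Remark 1.** Definition 3.4 describes the support sets of Liu et al. (2024), with repetitions allowed. Suppose their algorithm is run at accuracy $\epsilon/2$. Its output is then $(k,\delta,\epsilon)$-stationary for every $k\ge4G^2/\epsilon^2$, by Maurey's argument. Our interest is in smaller $k$.

### 3.2. Motivation

If $x$ is not $(k,\delta,\epsilon)$-stationary, any $k$ points near $x$ have a common descent direction. The algorithm cannot follow this direction, because it may change arbitrarily fast. We use it only in the analysis, to show that a random walk cannot stay trapped near $x$ for long.

Suppose that a set has only narrow exits at low objective values, and draw $k$ independent points from it. Their common descent is described by one vector in $\mathbb R^d$. This vector carries only about $d/k$ coordinates' worth of information about each point, which is too little to steer all the points into narrow exits at once.

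The obstacle is that the points could leave one at a time. We remove it by giving each point its own speed, and choosing the speeds with Brouwer's theorem so that the crossings coincide. This costs only one more scalar per point.

### 3.3. Algorithm and Guarantees

Let $q\in(0,1/2)$ be the failure probability. For absolute constants $C_2\gg C_1\gg1$, set
$$\kappa=2+\frac{G^2}{k\epsilon^2},\qquad B=C_1\Big(\frac dk\log\kappa+\log\frac{2dG}{\epsilon}\Big),\qquad M=\Big(\frac{C_2dG}{\epsilon}\Big)^2,$$
$$T=\lceil2\cdot10^6Me^{2B}\rceil,\qquad I=\lfloor32\Delta/(\delta\epsilon)\rfloor+1 .$$
We rescale the variable and the objective so that $G=1$ and $\delta=4M$. This preserves $\epsilon/G$, $\sigma/G$ and $\Delta/(\delta\epsilon)$.

Around the current center $x$, we use the $2$-Lipschitz potential
$$V(w)=F(w)-F(x)+\tfrac\epsilon2\|w-x\|.$$
To approximate it, partition space into cubes of side $1/(4\sqrt d)$. When a cube with center $c$ is first needed, estimate $F(c)-F(x)$ by a truncated mean (Fact C.3) of
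$$n_0=\Big\lceil\big(24M(1+\sigma)\big)^{\frac{\mathfrak p}{\mathfrak p-1}}\log\frac{4I(20M\sqrt d)^d}{q}\Big\rceil$$
independent samples $\langle\mathrm{GRAD}(x+s(c-x)),c-x\rangle$, with $s$ uniform on $[0,1]$. These samples are unbiased, as in Cutkosky et al. (2023). Store the estimate, and let $\hat V(w)$ be the estimate for the cube of $w$ plus $\frac\epsilon2\|w-x\|$.

**Algorithm 1** Metropolis Descent

```
Set x = x0
for stage = 1, ..., I do
    Discard all stored estimates
    repeat ⌈log2(2I/q)⌉ times
        Draw w uniformly from B(x,1)
        for at most T steps, stopping as soon as ||w - x|| > M, do
            Draw w' uniformly from B(w,1)
            Set w = w' with probability min{1, exp(V̂(w) - V̂(w'))}
        end for
        if ||w - x|| > M and V̂(w) ≤ εM/4 then
            Set x = w and go to the next stage
        end if
    end repeat
    Return x
end for
Return x
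```

**Theorem 3.5.** *Under Assumptions 3.1 and 3.2, Algorithm 1 returns a $(k,\delta,\epsilon)$-stationary point with probability at least $1-q$. For an absolute constant $C$, its number of queries is at most*
$$\Big(2+\frac{G^2}{k\epsilon^2}\Big)^{Cd/k}\cdot\Big(\frac{2d(G+\sigma)}{\epsilon}\Big)^{\frac{C\mathfrak p}{\mathfrak p-1}}I\log^2\frac{2I}{q}.$$

**Remark 2.** Heavy tails affect only the polynomial factor. For every fixed $\alpha\in(0,1]$, the whole bound is polynomial when $k=\lceil\alpha d\rceil$. The algorithm depends on $k$ only through the walk length $T$.

The exponent $d/k$ cannot be improved. A *local oracle* is one whose answer at $x$ is the same for any two functions that agree near $x$. It may, for example, return exact values and derivatives of all orders.

**Theorem 3.6.** *There is an absolute constant $c>0$ such that the following holds. Let $k\le G^2/(2\epsilon^2)$, $d\ge k/c$ and $\Delta\ge3G\delta$. For every randomized algorithm making at most $e^{cd/k}$ queries to a local oracle, there is a $C^\infty$ function satisfying Assumption 3.1 on which the output is $(k,\delta,\epsilon)$-stationary with probability at most $e^{-cd/k}$.*

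The two theorems also determine the cost of uniform supports.

**Corollary 3.7.** *Fix $\gamma\in(0,1/2)$. Suppose that $\gamma G^2/\epsilon^2\le n\le G^2/(2\epsilon^2)$, $n\ge16/\gamma$, $d\ge n/c$ and $\Delta\ge3G\delta$. Up to a factor polynomial in $d$, $(G+\sigma)/\epsilon$ and $\Delta/(\delta\epsilon)$, finding a point that has a uniform support of size $n$, with probability $2/3$, takes $\exp(\Theta_\gamma(d/n))$ queries.*

Algorithm 1 returns the point without its support. This is unavoidable, so at these sizes a guarantee cannot come from validating an explicit support.

**Proposition 3.8.** *Let $k\le\min\{d/2,\,G^2/(2\epsilon^2)\}$, and let $N$ be arbitrary. Consider an algorithm that makes $N$ exact gradient queries and outputs $k$ points. On some function satisfying Assumption 3.1, the convex hull of their gradients meets $\mathbb B(0,\epsilon)$ with probability at most $1/100$.*

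## 4. Theoretical Analysis

We prove the two theorems here. Appendices A and B contain the remaining proofs, and Appendix C states the standard facts that we use.

### 4.1. Proof of Theorem 3.5

We work in the rescaled units and place the current center at $x=0$. Put
$$\nu(\mathrm dw)=e^{-V(w)}\mathrm dw,\qquad t=d/k\in[1,d],\qquad R=2B/\epsilon .$$
For $C_2$ large enough, $R\le2M$. **In Lemmas 4.1–4.3, we assume that $0$ is not $(k,\delta,\epsilon)$-stationary.**

**Lemma 4.1 (simultaneous crossing).** *Let $\varphi:\mathbb R^d\to\mathbb R$ be continuous, and let $w_1,\dots,w_k\in\mathbb B(0,2M)$ satisfy $\varphi(w_j)\ge1/2$. There are $y\in\mathbb B(0,R)$ and $u\in[0,1]^k$ such that every $w_j'=w_j+u_jy$ satisfies*
$$V(w_j')\le V(w_j)-Bu_j,\qquad\varphi(w'_j)\ge\tfrac12,\qquad\varphi(w_j')=\tfrac12\ \text{ or }\ u_j=1 .$$

*Proof.* For $u\in[0,1]^k$ and $\|y\|\le R$, all points $w_j+u_jy$ lie in $\mathbb B(0,\delta)$. Let $v(u,y)$ be the element of least norm in the convex hull of their gradients. It is continuous in $(u,y)$. By compactness, $\|v\|\ge\epsilon+\epsilon'$ for some fixed $\epsilon'>0$. Minimality gives
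$$\big\langle\nabla F(w_j+u_jy),\,v/\|v\|\big\rangle\ge\epsilon+\epsilon'\qquad\text{for all }j.$$

Choose an integer $n_1$ such that $\nabla F$ varies by at most $\epsilon'$ over distances $R/n_1$ in $\mathbb B(0,\delta)$. Starting from $y=0$, take $n_1$ steps $y\leftarrow y-(R/n_1)v/\|v\|$, and call the result $y(u)$. The map $u\mapsto y(u)$ is continuous. Each step lowers $F(w_j+u_jy)$ by at least $\epsilon u_jR/n_1$, and raises the norm term of $V$ by at most half as much. Hence
$$V(w_j+u_jy(u))\le V(w_j)-\epsilon Ru_j/2=V(w_j)-Bu_j .$$

By Brouwer's theorem, the map
$$u\mapsto\Big(\big[u_j+\varphi(w_j+u_jy(u))-\tfrac12\big]_0^1\Big)_{j\le k}$$
has a fixed point. There, $\varphi(w_j')>1/2$ forces $u_j=1$. The inequality $\varphi(w'_j)<1/2$ would force $u_j=0$ and $w'_j=w_j$, contrary to the hypothesis. ∎

The next lemma is the core of the analysis.

**Lemma 4.2 (isoperimetry).** *Let $g:\mathbb R^d\to[0,1]$ be $2d$-Lipschitz and vanish outside $\mathbb B(0,2M)$. Let $L=\{0<g<1\}$. Then $\nu(g>0)\le e^B\nu(L)$.*

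*Proof.* Note that $\|\nabla g\|\le2d\,\mathbf 1_L$ almost everywhere.

*Step 1: smoothing $g$.* Let $g_s=g*\mathcal N(0,s\mathrm I)$ and $\varphi=g_t$. Since $t\ge1$, the function $\varphi$ is $1$-Lipschitz. We use a weighted energy estimate in the style of Davies (1987). Integration by parts gives
$$\begin{aligned}\frac{\mathrm d}{\mathrm ds}\int(g_s-g)^2\mathrm d\nu&=\int\Big(\big\langle\nabla g+(g_s-g)\nabla V,\nabla g_s\big\rangle-\|\nabla g_s\|^2\Big)\mathrm d\nu\\&\le\frac12\int\|\nabla g\|^2\mathrm d\nu+2\int(g_s-g)^2\mathrm d\nu .\end{aligned}$$
By Grönwall's inequality, $\int(\varphi-g)^2\mathrm d\nu\le d^2e^{2t}\nu(L)$. With $S=\{g=1,\ \varphi\ge1/2\}$, it follows that
$$\nu(g>0)\le(1+4d^2e^{2t})\,\nu(L)+\nu(S).\tag{1}$$
We next bound $\nu(S)$, and may assume that it is positive.

*Step 2: moving $k$ samples.* Draw $w_1,\dots,w_k$ independently from $\nu$ conditioned on $S$. Each has differential entropy
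$$h_*=\mathbb EV(w_1)+\log\nu(S).$$
Apply Lemma 4.1. Round each $u_j$ down to a multiple of $1/n$, where $n=\lceil20R\rceil$, and round $y$ to a fixed finite $\frac1{20}$-net of $\mathbb B(0,R)$. Each $w_j'$ moves by at most $1/10$. Therefore some $(u,y)$ in a fixed finite set satisfies, for all $j$,
$$V(w'_j)\le V(w_j)-Bu_j+1,\qquad\varphi(w_j')\ge0.4,\qquad\varphi(w_j')\le0.6\ \text{ or }\ u_j=1.\tag{2}$$
Taking the first such pair makes $(u,y)$ a measurable function of the samples.

Let $J$ be an independent uniform index. Let $\mu_s$ be the density of $w'_J+\sqrt s\,\xi$, where $\xi$ is an independent standard Gaussian. Write $h_s$ for its entropy and $\mathcal I_s$ for its Fisher information.

*Step 3: little entropy is lost.* Let $Y=y+\sqrt s\,\xi$, and let $\xi'$ be another independent standard Gaussian. Then $w_j'+\sqrt s\,\xi$ has the same law as $w_j+u_jY+\sqrt{s(1-u_j^2)}\,\xi'$. Conditioning reduces entropy, and entropy is subadditive, so
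$$h_s\ge\frac1k\sum_jh(w_j\mid u,Y)\ge h_*-\frac1k\operatorname{MI}(w_1,\dots,w_k;\,u,Y),$$
where $\operatorname{MI}$ denotes mutual information. The vector $u$ takes at most $(n+1)^k$ values. Applying Fact C.1 to $Y$ gives
$$h_s\ge h_*-\iota(s),\qquad\iota(s)=\log(n+1)+\frac t2\log\Big(1+\frac{R^2}{ds}\Big).\tag{3}$$

*Step 4: smoothing adds little energy.* Let $D=h_t-h_*+\iota(t)\ge0$ be the slack in (3) at $s=t$. For $s\le t$ we have $\iota(s/2)\le\iota(t)+\frac t2\log(2t/s)$. Fact C.1 and (3) yield
$$s\,\mathcal I_s\le4(h_s-h_{s/2})\le4(h_t-h_{s/2})\le4D+2t\log(2t/s).\tag{4}$$
Moreover, $\frac{\mathrm d}{\mathrm ds}\int V\mu_s=-\frac12\int\langle\nabla V,\nabla\mu_s\rangle\le\sqrt{\mathcal I_s}$. We integrate this bound using Jensen's inequality for the density $1/(2\sqrt{st})$ on $(0,t)$, under which $\log(t/s)$ has mean $2$. This gives
$$\int V\mu_t-\mathbb EV(w_J')\le2\sqrt{t(4D+6t)}\le4\sqrt{tD}+5t .$$
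Put $\ell=\log\mu_t+V$, so that $e^{-\ell}\mu_t$ is the density of $\nu$. Using (2), the definition of $D$, and (4) at $s=t$, we obtain
$$\int\ell\,\mu_t+B\,\mathbb Eu_J\le-\log\nu(S)+\iota(t)-D+4\sqrt{tD}+5t+1,\tag{5}$$
$$\Big(t\int\|\nabla\ell\|^2\mu_t\Big)^{1/2}\le2\sqrt D+4\sqrt t .\tag{6}$$

*Step 5: from entropy to measure.* Condition on $(w'_J,u_J)$, and let $X\sim\mathcal N(w'_J,t\mathrm I)$. Until we average below, expectations are over $X$. Define
$$m=\mathbb E\ell,\qquad\omega=1+\sqrt{t\,\mathbb E\|\nabla\ell\|^2},\qquad\chi=\Big[2-\frac{\ell-m}{100\,\omega}\Big]_0^1 .$$
Then $e^{-\ell}\ge\chi e^{-m-200\omega}$ and $\sqrt t\,\mathbb E\|\nabla\chi\|\le0.01$. Fact C.2 and Chebyshev's inequality give $\Pr(\chi<1)\le10^{-4}$. Since $\mathbb Eg=\varphi(w'_J)\ge0.4$, the function $f=\chi g$ has $\mathbb Ef\ge0.39$. There are two cases.

- If $u_J=1$, we use $\mathbb E[\chi\mathbf 1_{g>0}]\ge0.39$.
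- Otherwise $\mathbb Ef\in[0.39,0.6]$ by (2). We have $f\in\{0,1\}$ whenever $\chi=1$ and $X\notin L$. Fact C.2 then gives
$$0.39\big(1-10^{-4}-\mathbb E[\chi\mathbf 1_L]\big)\le\mathbb E|f-\mathbb Ef|\le4d\sqrt t\,\mathbb E[\chi\mathbf 1_L]+0.02,$$
and therefore $\mathbb E[\chi\mathbf 1_L]\ge1/(13d^2)$.

In both cases,
$$\mathbb E\big[(\mathbf 1_L+e^{-B}\mathbf 1_{g>0})\,e^{-\ell}\big]\ge\frac{e^{-m-200\omega-Bu_J}}{13d^2}.$$
Now average over $(w_J',u_J)$. The left side becomes $\nu(L)+e^{-B}\nu(g>0)$. On the right side, apply Jensen's inequality, (5) and (6). Since $-D+4\sqrt{tD}+400\sqrt D\le\mathcal O(t)$ uniformly in $D\ge0$, we get
$$\nu(S)\le13d^2e^{\iota(t)+\mathcal O(t)}\big(\nu(L)+e^{-B}\nu(g>0)\big).$$

*Step 6: absorbing the last term.* Together with (1), this shows that
$$\nu(g>0)\le H\big(\nu(L)+e^{-B}\nu(g>0)\big),\qquad\log H=\iota(t)+\mathcal O(t+\log2d).$$
Since $R^2/(dt)=(2B/t)^2/(k\epsilon^2)$ and $\log(1+a)\le\sqrt a$, we have
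$$\iota(t)\le\log(42B/\epsilon)+\tfrac t2\log\kappa+\sqrt{2Bt}.$$
Thus $\log H=\mathcal O(B/\sqrt{C_1})$, with an absolute implied constant. For $C_1$ large enough, $H\le e^B/2$, and rearranging proves the lemma. ∎

**Lemma 4.3 (escape).** *Fix $\hat V$ with $|\hat V-V|\le1$ on $\mathbb B(0,2M)$. One walk of Algorithm 1 produces a new center with probability at least $1/2$.*

*Proof.* For the analysis, set $\hat V=V$ outside $\mathbb B(0,2M)$, a region that the algorithm never inspects. The Metropolis kernel $\mathsf P$ is reversible for $\hat\nu=e^{-\hat V}\mathrm dw$. Write $Q(\mathrm dw,\mathrm dw')=\hat\nu(\mathrm dw)\mathsf P(w,\mathrm dw')$ and $\Omega=\mathbb B(0,M)$.

Let $A\subseteq\Omega$ be measurable, and let $\theta(w)$ be the fraction of $\mathbb B(w,1)$ that lies in $A$. The function $\theta$ is $d$-Lipschitz. Lemma 4.2 with $g=[2\theta-\frac12]_0^1$ gives
$$\nu(A)\le e^B\nu(L'),\qquad L'=\{\tfrac14<\theta<\tfrac34\}\cup\big(A\cap\{\theta\le\tfrac14\}\big).$$
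If $\|w-w'\|\le1$, then $\min\{e^{-\hat V(w)},e^{-\hat V(w')}\}\ge e^{-3}e^{-V(w)}$. By the symmetry of $Q$,
$$2Q(A,A^c)\ge e^{-3}\Big(\int_A(1-\theta)\,\mathrm d\nu+\int_{A^c}\theta\,\mathrm d\nu\Big)\ge\frac{e^{-3}}4\nu(L').$$
Hence $Q(A,A^c)\ge\phi\,\hat\nu(A)$, where $\phi=e^{-B}/500$.

Let $f\ge0$ be supported in $\Omega$, with unit norm in $L^2(\hat\nu)$. Apply the last bound to the superlevel sets of $f^2$, and then use Cauchy–Schwarz:
$$\phi\le\tfrac12\iint|f(w)^2-f(w')^2|\,\mathrm dQ\le\sqrt{1-\langle f,\mathsf Pf\rangle^2}.$$
The kernel killed outside $\Omega$ is self-adjoint and preserves positivity. Its norm is therefore at most $\sqrt{1-\phi^2}$.

The initial law is at most $e^3\hat\nu/\operatorname{vol}\mathbb B(0,1)$, and $\hat V\ge-M-1$ on $\Omega$. So the walk stays in $\Omega$ for $T$ steps with probability at most
$$e^{M+4}M^de^{-T\phi^2/2}\le e^{4-3M}M^d\le1/4 .$$

By invariance of $\hat\nu$, the bound on the initial law holds at every later step. The probability of visiting $\mathbb B(0,2M)\cap\{\hat V>\epsilon M/4\}$ within $T$ steps is thus at most $Te^3(2M)^de^{-\epsilon M/4}$. Here $\log(T(2M)^d)=\mathcal O(C_1d\log(C_2d/\epsilon))$, while $\epsilon M=C_2^2d^2/\epsilon$. For $C_2$ large enough, this probability is also at most $1/4$. ∎

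We now finish the proof of the theorem. In each stage, we may imagine that all estimates are drawn in advance. At most $(20M\sqrt d)^d$ cubes meet $\mathbb B(x,2M)$, and each sample has $\mathfrak p$-th moment at most $(3M(1+\sigma))^{\mathfrak p}$. By Fact C.3, all estimates have error at most $1/2$, except with probability $q/(2I)$. In that case $|\hat V-V|\le1$ on $\mathbb B(x,2M)$, and any new center $w$ satisfies
$$F(w)-F(x)\le\frac{\epsilon M}4+1-\frac{\epsilon M}2\le-\frac{\epsilon M}{8}=-\frac{\epsilon\delta}{32}.$$

With accurate estimates there are therefore at most $I-1$ moves, so some stage ends without one. By Lemma 4.3, a stage whose center is not $(k,\delta,\epsilon)$-stationary ends this way with probability at most $q/(2I)$. A union bound over the stages proves correctness. The number of queries is at most $I\lceil\log_2(2I/q)\rceil(T+1)n_0$, which has the stated form. ∎

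### 4.2. Proof of Theorem 3.6

Notation in this subsection is independent of Section 4.1. Take $G=1$, let $N\ge1$ be the number of queries, and set
$$\tau=\tfrac1{100},\qquad P=5k,\qquad m=\lfloor d/(2P)\rfloor,\qquad K=e^{2\pi/\tau}.$$

We build a function whose gradients near the algorithm's output are nearly unit and nearly nonnegative, so that $k$ of them cannot cancel. It has one random level per scale, and each query reveals at most one new level, as in zero-chain arguments (Carmon et al., 2020). The gradient rotates slowly from one level to the next, as in the logarithmic spiral of John (1961). A monotone correction fixes the signs of its coordinates; Kornowski (2026a) uses a similar device.

Let $\mathcal H=\{x\in\mathbb R^P:\sum_ix_i=0\}$. The following building block is constructed in Appendix A.

**Lemma 4.4.** *There are random continuous, locally piecewise affine functions $f^-\le f^0\le f^+$ on $\mathbb R^P$ with the following properties.*

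1. *On each piece, the gradient is a standard basis vector.*
2. *If $f^+(x)-f^-(x)\le\tau/2$, then $f^0$ is affine on $\mathbb B(x,\tau/5)$.*
3. *For $x\in\mathcal H$ and $\circ\in\{-,0,+\}$, the law of $f^\circ(x)$ does not depend on $x$, and $\mathbb Ee^{|f^\circ(x)-(P-1)|/2}\le4$. The means $\mu^\circ$ satisfy $\mu^+-\mu^-\le6\tau^2$.*

*Construction.* Split $\mathbb R^{2mP}$ into two halves, each made of $m$ blocks $x_\beta\in\mathbb R^P$. Let $J=N+2$ and $s_j=K^{j-N}\delta/10$. Level $j\in\{1,\dots,J\}$ uses the blocks $\mathcal B_j$ of the first half if $j$ is odd, and those of the second half if $j$ is even. With independent copies of the triple in Lemma 4.4, define
$$h_j^\circ(x)=\frac{s_j}{\tau^2m}\sum_{\beta\in\mathcal B_j}\Big(f^\circ_{j,\beta}(x_\beta/\ell_j)-\mu^\circ\Big),\qquad\ell_j=\frac{s_j}{\tau^2\sqrt m},$$
$$U^+=\max_j\big[\max\{h_j^0,h_j^+\}-s_{j-2}\big]_0^{s_j},\qquad U^-=\max_j\big[\max\{-h_j^0,-h_j^-\}-s_{j-2}\big]_0^{s_j},$$
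and $\rho=\max\{U^+,U^-,s_0\}$.

Call level $j$ *active* if $s_{j-2}<\rho<s_j$. Let $\alpha_j(\rho)=\cos\big(\frac\pi2\log_K(\rho/s_{j-1})\big)$ when $j$ is active, and $\alpha_j(\rho)=0$ otherwise. At most two levels are active, and they are consecutive. We have $\sum_j\alpha_j^2\le1$, with equality when $\rho\le s_{J-1}$. Also $|\alpha_j'(\rho)|\le\tau/(4\rho)$ wherever the derivative exists. Put
$$\Phi=\sum_j\alpha_j(\rho)\,h_j^0+\tau(U^+-U^-).$$

Let $\tilde\Phi$ be the convolution of $[\Phi]_{-3\delta/2}^{3\delta/2}$ with a smooth probability density supported in $\mathbb B(0,r)$, where $r=\min\{s_{-1}/4,\ \tau\ell_1/5\}$. Let $\Pi:\mathbb R^d\to\mathbb R^{2mP}$ drop the surplus coordinates and project every block orthogonally onto $\mathcal H$. The hard function is
$$F(x)=\tilde\Phi(\Pi x)/(1+3\tau).$$

*Gradients are nonnegative and bounded.* Consider the convex set
$$\mathcal C=\Big\{v\ge0:\ \sum_\beta\|v_\beta\|_1^2\le1\Big\}\subseteq\mathbb B(0,1).$$
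Almost everywhere, $\nabla h_j^\circ$, $\nabla U^+$ and $-\nabla U^-$ lie in $\mathcal C$. In particular, $\rho$ is $1$-Lipschitz. If level $j$ is active, its upper truncation at $s_j$ is not reached, so
$$\max\{|h_j^0|,\ h_j^+,\ -h_j^-\}\le\rho+s_{j-2}\le2\rho .\tag{7}$$
It follows that $|\Phi|\le3\rho$, and that $\zeta=\sum_j\alpha_j'(\rho)h_j^0$ satisfies $|\zeta|\le\tau$. Almost everywhere,
$$\nabla\Phi=\sum_j\alpha_j(\rho)\nabla h_j^0+\big(\zeta\nabla\rho+\tau\nabla U^+-\tau\nabla U^-\big),\qquad\nabla\rho\in\{\nabla U^+,\nabla U^-,0\}.$$
The first sum lies in $\mathcal C$, because active levels use different halves. The bracket is a nonnegative combination of $\nabla U^+$ and $-\nabla U^-$ with total weight at most $3\tau$. Therefore
$$\nabla\Phi\in(1+3\tau)\,\mathcal C,\qquad\nabla\Phi\ge\sum_j\alpha_j(\rho)\nabla h_j^0\quad\text{coordinatewise}.\tag{8}$$
The inclusion survives truncation and convolution. Thus $F$ is $C^\infty$ and $1$-Lipschitz, and $\sup F-\inf F\le3\delta\le\Delta$.

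*Points with small $\rho$ are not stationary.* Suppose that $\rho(\Pi x)\le s_N=\delta/10$, and let $y\in\mathbb B(\Pi x,\delta)$. Then $\rho(y)\le1.1\delta\le s_{J-1}$. On $\mathbb B(y,r)$ we have $|\Phi|\le0.3\delta+1.03\cdot1.1\delta<1.5\delta$, so the truncation has no effect there.

Let $j$ be active at $y$. By (7) and Lemma 4.4, the average of $(f^+_{j,\beta}-f^-_{j,\beta})(y_\beta/\ell_j)$ over $\mathcal B_j$ is at most $4\tau^2+6\tau^2$. By Markov's inequality, this difference is at most $\tau/2$ for at least a fraction $1-20\tau$ of the blocks. In those blocks, $\nabla h_j^0$ is constant on $\mathbb B(y,r)$. Moreover, $\alpha_j(\rho)$ differs from its value at $y$ by at most $\tau$ on that ball. By (8),
$$\|\nabla\tilde\Phi(y)\|^2\ge(1-20\tau)\sum_j\big(\alpha_j(\rho(y))-\tau\big)_+^2\ge(1-20\tau)(1-3\tau).$$

Hence every gradient of $F$ on $\mathbb B(x,\delta)$ has the form $\Pi^\top v$, with $v\in\mathcal C$ and $\|v\|^2\ge0.73$. Let $\bar v=\sum_{i\le k}\lambda_iv_i$ be a convex combination of such vectors. Their inner products are nonnegative and $\bar v\in\mathcal C$, so
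$$\|\Pi^\top\bar v\|^2=\|\bar v\|^2-\frac1P\sum_\beta\|\bar v_\beta\|_1^2\ge\frac{0.73}k-\frac1{5k}>\frac1{2k}\ge\epsilon^2 .$$
Thus $x$ is not $(k,\delta,\epsilon)$-stationary.

*The algorithm cannot make $\rho$ large.* Call level $j$ *quiet* at $x$ if $|h_j^\circ(\Pi x)|\le s_{j-2}/2$ for all three superscripts. This asks three averages of $m$ independent centered variables to be at most $\tau^2/(2K^2)$ in absolute value. For fixed $x$, Lemma 4.4 and Fact C.4 bound the failure probability by $6e^{-c_0m}$, with $c_0>0$ absolute.

Let $F^{(i)}$ be the function built from levels $1,\dots,i$ only. Suppose that all levels $j\ge i$ are quiet at $x$. On $\mathbb B(\Pi x,2r)$ they contribute nothing to $U^\pm$. So $\rho\le s_{i-1}$ there, and no level above $i$ is active. Hence $F=F^{(i)}$ near $x$.

Fix the algorithm's random seed, and consider the run whose $i$-th query $x_i$ is answered using $F^{(i)}$. Let $x_{N+1}$ be its output. Each $x_i$ is independent of the levels $j\ge i$. Except with probability $6(N+2)^2e^{-c_0m}$, all levels $j\ge i$ are therefore quiet at $x_i$, for every $i\le N+1$. On this event, the run coincides with the run on $F$, and $\rho(\Pi x_{N+1})\le s_N$. The output is then not $(k,\delta,\epsilon)$-stationary.

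Take $c=\min\{c_0/140,\,1/10\}$. Then $m\ge d/(20k)$, and for $N\le e^{cd/k}$ the exceptional probability is at most $e^{-cd/k}$. Averaging over the seed and the random function gives a fixed $F$ with the required property. ∎

## 5. Conclusion and Future Work

We have studied the cost of shrinking the support set of a $(\delta,\epsilon)$-stationary point. For $k\le G^2/(2\epsilon^2)$, the logarithm of the query complexity scales as $d/k$, up to a logarithmic factor. A Metropolis walk attains this rate under heavy-tailed noise. The results are theoretical, and we have not tried to obtain practical constants.

Two questions remain open. The first is whether the factor $\log(G^2/(k\epsilon^2))$ in the exponent is necessary at high accuracy. The second is whether equal weights allow the exponent $\tilde{\mathcal O}(d/n)$ when $n$ is far below $G^2/\epsilon^2$, as the theorem of Dobbins suggests.

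## A. Properties of the Building Block

We prove Lemma 4.4. Let $n=P-1\ge4$. The set $\{y\in\mathcal H:\max_iy_i\le a\}$ is a regular $n$-simplex, with volume proportional to $a^n$. Let $\mathcal Z$ be a homogeneous Poisson process on $\mathcal H$, with intensity chosen so that this simplex contains $(a/n)^n$ points on average.

For $z\in\mathcal Z$, let $a_z(x)\ge b_z(x)$ be the two largest coordinates of $x-z$. Let $a_{(1)}\le a_{(2)}$ be the two smallest of the values $a_z$. Define
$$f^0=a_{(1)},\qquad f^-=\min\{a_{(1)},\,a_{(2)}-\tau\},\qquad f^+=\min_z\max\{a_z,\,b_z+\tau\}.$$
Locally only finitely many $z$ matter, and each piece has the form $x_i+\text{const}$. This proves item 1. We also have $f^0-\tau\le f^-\le f^0\le f^+\le f^0+\tau$.

For item 2, suppose that $f^+-f^-\le\tau/2$ at $x$, and let $z^*$ attain $a_{(1)}$. Then
$$a_{(2)}\ge f^-+\tau\ge f^++\tau/2\ge a_{(1)}+\tau/2 .$$
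So $z^*$ also attains $f^+$, which gives $b_{z^*}\le f^+-\tau\le a_{z^*}-\tau/2$. Both gaps remain positive on $\mathbb B(x,\tau/5)$, so $f^0$ is affine there.

For item 3, fix $x\in\mathcal H$. The process $x-\mathcal Z$ has the same law as $\mathcal Z$. Hence $a_{(i)}=n\Gamma_i^{1/n}$, where $\Gamma_1<\Gamma_2$ are the first arrival times of a unit-rate Poisson process. Since $\log\Gamma_1\le a_{(1)}-n\le\Gamma_1$,
$$\mathbb Ee^{|f^\circ-n|/2}\le e^{\tau/2}\big(\mathbb E\Gamma_1^{-1/2}+\mathbb Ee^{\Gamma_1/2}\big)=e^{\tau/2}(\sqrt\pi+2)\le4 .$$

The ratio $\Gamma_1/\Gamma_2$ is uniform on $[0,1]$ and independent of $\Gamma_2$. Since $\mathbb E\Gamma_2^{-1}=1$,
$$\Pr(a_{(2)}-a_{(1)}<\tau)=\mathbb E\big[1-(1-\tau/a_{(2)})_+^n\big]\le\tau\,\mathbb E\Gamma_2^{-1/n}\le\tau .$$

Condition on $a_{(1)}=a$ and on the maximizing coordinate. Then $x-z^*$ is uniform on a facet of the simplex. The differences between $a$ and its other $n$ coordinates are thus uniform among nonnegative vectors with sum $Pa$. Hence
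$$\Pr(a_{z^*}-b_{z^*}<\tau)=\mathbb E\Big[1-\Big(1-\frac{n\tau}{Pa_{(1)}}\Big)_+^{n-1}\Big]\le\tau\,\mathbb E\Gamma_1^{-1/n}\le\sqrt\pi\,\tau .$$
Outside these two events, $f^+=f^-$. Therefore $\mu^+-\mu^-\le2\tau\cdot3\tau$. ∎

## B. Omitted Proofs in Section 3

### B.1. Proof of Corollary 3.7

A point with a uniform support of size $n$ is $(n,\delta,\epsilon)$-stationary, so Theorem 3.6 gives the lower bound.

For the upper bound, let $k=\lfloor\gamma n/16\rfloor\ge\gamma n/32$. Then $n\ge4\sqrt k\,G/\epsilon$ and $G^2/(k\epsilon^2)\le32/\gamma^2$. Theorem 3.5 finds a $(k,\delta/n,\epsilon/2)$-stationary point $x$ within the claimed budget. Let $y_i,\lambda_i$ witness its stationarity.

Take $\lfloor(n-1)\lambda_i\rfloor$ copies of each $y_i$. Complete the list to length $n-1$ by at most $k$ independent draws, with probabilities proportional to the fractional parts of the numbers $(n-1)\lambda_i$. The sum of the gradients has mean $(n-1)\sum_i\lambda_i\nabla F(y_i)$ and total variance at most $kG^2$. Fix an outcome within $\sqrt k\,G$ of the mean.

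Append the point that makes the average of the list equal to $x$. It lies in $\mathbb B(x,\delta)$. The average gradient of the resulting list has norm at most $\epsilon/2+(\sqrt k+1)G/n\le\epsilon$. ∎

### B.2. Proof of Proposition 3.8

As in Zhang et al. (2020), we hide the small gradients in a very thin set. Let $v_0,\dots,v_d$ be the vertices of a centered regular simplex, each of norm $G$. A convex combination of at most $k$ of them has squared norm at least
$$\frac{G^2(d+1-k)}{kd}>\frac{G^2}{2k}\ge\epsilon^2 .$$
Draw $z$ uniformly from $\mathbb B(x_0,\Delta/(2G))$. Let $F$ be the mollification of $\max_i\langle v_i,x-z\rangle$ at a radius $r\le\Delta/(2G)$. It satisfies Assumption 3.1. Its gradient is one of the $v_i$, unless $x-z$ is within distance $r$ of one of finitely many fixed hyperplanes. For fixed $x$, the probability of this exception tends to zero with $r$, uniformly in $x$.

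Fix the algorithm's seed. Over all answer sequences with values in $\{v_0,\dots,v_d\}$, it can query or output at most $(N+k)(d+1)^N$ points. For small enough $r$, independent of the seed, none of them is exceptional with probability at least $0.99$. In that case the algorithm fails. Averaging over the seed and $z$ completes the proof. ∎

## C. Some Useful Inequalities

**Fact C.1** (Stam, 1959; Cover & Thomas, 2006). *Let $X\in\mathbb R^d$ be bounded, and let $\xi$ be an independent standard Gaussian. Let $\mu_s$ be the density of $X+\sqrt s\,\xi$, with entropy $h_s$ and Fisher information $\mathcal I_s=\int\|\nabla\log\mu_s\|^2\mu_s$. Then $\frac{\mathrm d}{\mathrm ds}h_s=\mathcal I_s/2$, and $\mathcal I_s$ is nonincreasing. If $\|X\|\le R$, then $\operatorname{MI}(X;X+\sqrt s\,\xi)\le\frac d2\log(1+R^2/(ds))$.*

**Fact C.2** (Gaussian Poincaré inequalities; for the second, see Pisier, 1986). *Under $\mathcal N(w,t\mathrm I)$, every locally Lipschitz $f$ with square-integrable gradient satisfies $\operatorname{Var}f\le t\,\mathbb E\|\nabla f\|^2$ and $\mathbb E|f-\mathbb Ef|\le2\sqrt t\,\mathbb E\|\nabla f\|$.*

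**Fact C.3** (Bubeck et al., 2013, Lemma 1). *Let $X_1,\dots,X_n$ be i.i.d. with $\mathbb E|X_1|^{\mathfrak p}\le a^{\mathfrak p}$, and let $b=\log(2/q')$. With probability at least $1-q'$, the truncated mean $\frac1n\sum_iX_i\mathbf 1\{|X_i|\le a(i/b)^{1/\mathfrak p}\}$ is within $4a(b/n)^{(\mathfrak p-1)/\mathfrak p}$ of $\mathbb EX_1$.*

**Fact C.4** (Bernstein's inequality; Vershynin, 2018). *Let $X_1,\dots,X_m$ be i.i.d. with $\mathbb Ee^{|X_1|/2}\le4$. There is an absolute constant $c_1>0$ such that $\Pr(|\frac1m\sum_iX_i-\mathbb EX_1|>a)\le2e^{-c_1ma^2}$ for all $a\in(0,1]$.*
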